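\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dtm}{\Delta t_{\text{m}}}
\newcommand{\dI}{\Delta_{\text{m}}I}
\newcommand{\dFP}{\Delta_{\text{FP}}}
\newcommand{\Ps}{P_{\text{s}}}
\newcommand{\Js}{J_{\text{s}}}
\newcommand{\vs}{v_{\text{s}}}
\newcommand{\Shk}{\Sigma^{\text{hk}}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\cyc}{\int_{\text{cyc}}}

\begin{document}

\title{Work bounds under periodic feedback:\\
a short proof by reading the control record backwards}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ruiz-Pino and Prados have analysed the time-periodic state of overdamped
systems whose potential is reset at regular times by a memoryless feedback
controller. They bounded the extractable work by the jump of a mutual
information, and showed that this bound is at least as tight as the transfer
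entropy bound. For error-free measurements, they also showed that the bound
based on the unavailable information is attained: at any measurement interval
without an external force and, after adding the housekeeping term, in the
limit of complete relaxation with one. We give a short proof of all these
statements, under the usual regularity assumptions for the Fokker-Planck
equation. When the record of control actions is read backwards, the
comparison with the transfer entropy takes one line, holds cycle by cycle,
and involves no equation of motion. The other statements follow from a single
identity for the work.
\end{abstract}

\maketitle

A controller that observes a Brownian particle and adapts the potential to
what it sees can draw work from a single thermal bath. When the observation
is repeated, successive outcomes are correlated. The classical bound on the
work then involves the transfer entropy, which depends on the whole record of
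control actions~\cite{Cao09,Horowitz10,Sagawa12,Abreu12}. Other bounds
involve the change in the mutual information between system and
controller~\cite{Sagawa13}, or discount the information that the protocol
leaves unavailable~\cite{Ashida14}.

Ruiz-Pino and Prados~\cite{RP} related these bounds for overdamped systems
under periodic, memoryless feedback, in the time-periodic state. Their result
has three parts: (I) a second-law equality, which yields a ``Markovian''
bound involving only the last control action; (II) the fact that this bound
is never worse than the transfer entropy, or ``chain'', bound; and (III) the
saturation of the unavailable information bound for error-free measurements,
either without an external force or, with a housekeeping term, for complete
relaxation between measurements. They devote five supplementary sections to
the derivations: one each for the entropy balance, the chain bound, the
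comparison, and the two cases of (III). An underdamped extension is reported
in Ref.~\cite{RBP}.

Part (II) is the delicate one, because the control record is not Markovian.
Its closest precedent is due to Hartich, Barato, and
Seifert~\cite{Hartich14}, for bipartite jump processes; see
Ref.~\cite{Horowitz14} for diffusions. They apply the log-sum inequality to
an entropy production resolved on the controller's history, and identify one
of its terms with the transfer entropy in the limit of an infinite history.
The difference between bounds of these two kinds has also been expressed
through a backward transfer entropy~\cite{Ito15,Ito16,Chetrite19}.

Here we prove (I)--(III) by a shorter route. The main point is that the
particle's distribution conditioned on the history need not be studied at
all. Up to a common term, the two bounds measure how uncertain \emph{one}
control action is, given either the next position or the later control
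actions. The later actions depend on it only through that position, and (II)
follows. Parts (I) and (III) come from one formula for the work, evaluated
with two different densities.

\textit{Framework and assumptions--} The setting is that of Ref.~\cite{RP}.
The state $x$ lies in $\calD$, which is either a periodic cube or
$\mathbb{R}^d$ with natural boundary conditions, and the control $c$ takes
countably many values. The force is $F(x,c)=-\partial_xV(x,c)+f$, with $f$
constant, the friction is $\gamma$, and the inverse temperature is $\beta$.
At time $n\dtm$ the particle is at $x_n$, and the controller draws $c_n$ with
probability $\Theta(c_n|x_n)$, regardless of the earlier history. The
measurement is error-free if $c_n$ is a function of $x_n$. Until the next
measurement $c$ is fixed, and $P(x,c,t)$ follows the Fokker-Planck (FP)
equation
\begin{equation}\label{eq:FP}
 \partial_tP=-\partial_x\cdot J,\qquad
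 \gamma\beta J=\beta FP-\partial_xP .
\end{equation}
We write $K(y|x,c)$ for its propagator from $x$ to $y$ in a time $\dtm$, and
$\Ps(x|c)$ for its normalised steady solution, whose current obeys
$\partial_x\cdot\Js=0$. If $f=0$ or $\calD=\mathbb{R}^d$, the force is a
gradient, $\Ps\propto e^{-\beta(V-f\cdot x)}$, and $\Js=0$.

We work in the time-periodic state, in which all the $x_n$ have the same
distribution. Thus
\begin{equation}\label{eq:chain}
 x_0\to c_0\to x_1\to c_1\to x_2\to\cdots
\end{equation}
is a Markov chain whose law is invariant under $n\to n+1$.

We make the regularity assumptions that are implicit in Ref.~\cite{RP}.
Between measurements, the densities are positive (control values of zero
probability are discarded), and averages are continuous up to the ends of the
interval. One may differentiate under the integral sign and integrate by
parts without boundary terms. The averages and entropies below, including the
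entropy of $c_0$, are finite. Entropy and mutual information are denoted by
$S$ and $I$. From information theory we need only the chain rule and the fact
that conditioning does not increase entropy~\cite{Cover}.

\textit{Energy and entropy balance--} Let
$\cyc\equiv\int_0^{\dtm}dt\sum_c\int dx$, and let $\dFP$ denote the change
between $t=0^+$ and $t=\dtm^-$. For any $A(x,c,t)$ with
$\av{\partial_tA}=0$, integration by parts gives
\begin{equation}\label{eq:parts}
 \dFP\av{A}=\cyc A\,\partial_tP=\cyc J\cdot\partial_xA .
\end{equation}
This applies to $A=V$ and $A=\ln\Ps$, which do not depend on time, and to
$A=\ln P$, because $P$ stays normalised.

The mean work $\av{W}$ done on the particle per cycle is that of the external
force, $\cyc f\cdot J$, plus that of the controller,
$\av{V(x_1,c_1)-V(x_1,c_0)}$. By periodicity the latter is $-\dFP\av{V}$, so
Eq.~\eqref{eq:parts} gives $\av{W}=\cyc F\cdot J$.

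Introduce the velocities $v=J/P$ and $\vs=\Js/\Ps$, and the scalar product
$(a,b)=\gamma\beta\cyc P\,a\cdot b$. The total and housekeeping entropy
productions per cycle are, by definition, $\Sigma=(v,v)$ and
$\Shk=(\vs,\vs)$. The expression for the current in Eq.~\eqref{eq:FP} splits
the force in two ways,
\begin{equation}\label{eq:split}
 \beta F=\gamma\beta\,v+\partial_x\ln P
        =\gamma\beta\,\vs+\partial_x\ln\Ps .
\end{equation}
Multiplying by $J=Pv$ and using Eq.~\eqref{eq:parts}, we obtain
\begin{equation}\label{eq:work}
 \beta\av{W}=(v,v)+\dFP\av{\ln P}=(v,\vs)+\dFP\av{\ln\Ps}.
\end{equation}
Equation~\eqref{eq:split} and $\partial_x\cdot\Js=0$ also give
\[
 \gamma\beta P\,(v-\vs)\cdot\vs=-\Js\cdot\partial_x(P/\Ps)
 =-\partial_x\cdot(P\vs),
\]
which integrates to zero. This is the known orthogonality of $v-\vs$ and
$\vs$~\cite{VdB10,Dechant22}, and it means that
\begin{equation}\label{eq:orth}
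 (v,\vs)=\Shk,\qquad \Sigma=\Shk+(v-\vs,v-\vs).
\end{equation}

\textit{Markovian and chain bounds--} The jump of the mutual information at a
measurement is
\begin{equation}\label{eq:dI}
 \dI\equiv I(x_1;c_1)-I(x_1;c_0)=S(c_0|x_1)-S(c_0|x_0),
\end{equation}
where we have used $I(x_1;c_1)=I(x_0;c_0)$. Since $S(x_0)=S(x_1)$, we have
$\dFP\av{\ln P}=S(x_0,c_0)-S(x_1,c_0)=-\dI$. Equations~\eqref{eq:work}
and~\eqref{eq:orth} then give
\begin{equation}\label{eq:I}
 \beta\av{W}=\Sigma-\dI\ \ge\ \Shk-\dI\ \ge\ -\dI ,
\end{equation}
for any $f$, $\Theta$, and $\dtm$. This is result (I), Eq.~(8) of
Ref.~\cite{RP}.

Let $\vec c_n=(c_0,\ldots,c_n)$. The transfer entropy at the $n$-th
measurement, $n\ge1$, is
\begin{align}
 \calI_{\vec c}^{(n)}&\equiv S(x_n|\vec c_{n-1})-S(x_n|\vec c_n)
   =I(x_n;c_n|\vec c_{n-1})\nonumber\\
 &=S(c_n|\vec c_{n-1})-S(c_0|x_0),\label{eq:TE}
\end{align}
because $S(c_n|x_n,\vec c_{n-1})=S(c_n|x_n)=S(c_0|x_0)$. The last terms of
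Eqs.~\eqref{eq:dI} and~\eqref{eq:TE} coincide. To compare the other two, we
read the record backwards:
\begin{equation}\label{eq:back}
 S(c_n|c_0,\ldots,c_{n-1})=S(c_0|c_1,\ldots,c_n)\ge S(c_0|x_1).
\end{equation}
The equality holds because each side is $S(\vec c_n)$ minus the entropy of
$n$ consecutive control actions. The inequality holds because
$S(c_0|x_1)=S(c_0|x_1,c_1,\ldots,c_n)$ for the Markov
chain~\eqref{eq:chain}.

Hence $\calI_{\vec c}^{(n)}\ge\dI$ for every $n\ge1$. The middle term of
Eq.~\eqref{eq:back} does not increase with $n$, so the long-time average
$\overline{\calI_{\vec c}}=\lim_{k\to\infty}k^{-1}\sum_{n=1}^k
\calI_{\vec c}^{(n)}$ exists, and $\overline{\calI_{\vec c}}\ge\dI$.
Together with Eq.~\eqref{eq:I}, this yields
\begin{subequations}\label{eq:II}
\begin{align}
 \beta\av{W}&\ge-\dI\ge-\overline{\calI_{\vec c}},\\
 \beta\av{W}&\ge\Shk-\dI\ge\Shk-\overline{\calI_{\vec c}},
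\end{align}
\end{subequations}
again for any $f$, $\Theta$, and $\dtm$. This is result (II), Eq.~(11) of
Ref.~\cite{RP}. It contains the chain bounds, Eq.~(9) there, which therefore
need no derivation of their own.

\textit{Unavailable information--} Result (III), Eqs.~(12) and~(19) of
Ref.~\cite{RP}, states that for error-free measurements
\begin{subequations}\label{eq:III}
\begin{align}
 &\beta\av{W}=\overline{\calI_u-\calI_{\vec x}},
   && f=0,\ \text{any }\dtm,\label{eq:IIIa}\\
 &\beta\av{W}-\Shk-\overline{\calI_u-\calI_{\vec x}}\to0,
   && \dtm\to\infty,\label{eq:IIIb}
\end{align}
\end{subequations}
the second for any $f$. We write it as a difference because $\av{W}$ and
$\Shk$ may both diverge with $\dtm$. As in Ref.~\cite{RP}, the limit is the
one in which the propagator relaxes to the steady distribution. On the cube,
we take this to mean that $K(y|x,c)/\Ps(y|c)\to1$ uniformly in $x$, $y$, and
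$c$, which is automatic if $F$ is bounded in $(x,c)$ (see End Matter). On
$\mathbb{R}^d$ no such condition is needed.

The information $\overline{\calI_{\vec x}}$ is the mean, per cycle, of minus
the logarithm of the probability density of the measured positions, given the
first one. This density is $\prod_nP(x_{n+1}|x_n)$. The unavailable
information $\overline{\calI_u}$~\cite{Ashida14,RP} is defined likewise from
the density for retracing those positions when the recorded potentials are
replayed in reverse order without feedback, which is
$\prod_nK(x_n|x_{n+1},c_n)$. In each product the factors are identically
distributed. For error-free measurements, $P(x_1|x_0)=K(x_1|x_0,c_0)$, and
therefore
\begin{equation}\label{eq:Iu}
 \overline{\calI_u-\calI_{\vec x}}
 =\av{\ln\frac{K(x_1|x_0,c_0)}{K(x_0|x_1,c_0)}}.
\end{equation}
Now write $K(y|x,c)=\Ps(y|c)\,g_c(y,x)$. The factors $\Ps$ contribute
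$\dFP\av{\ln\Ps}$ to Eq.~\eqref{eq:Iu}, and this equals $\beta\av{W}-\Shk$ by
Eqs.~\eqref{eq:work} and~\eqref{eq:orth}. Thus, for any $f$ and $\dtm$,
\begin{equation}\label{eq:rem}
 \beta\av{W}-\Shk-\overline{\calI_u-\calI_{\vec x}}
 =\av{\ln\frac{g_{c_0}(x_0,x_1)}{g_{c_0}(x_1,x_0)}}.
\end{equation}

Both cases of Eq.~\eqref{eq:III} can be read off. If $f=0$ or
$\calD=\mathbb{R}^d$, then $\Js=0$. Hence $\Shk=0$, and detailed balance says
that $g_c$ is symmetric (see End Matter), so the right-hand side vanishes for
every $\dtm$. On the cube with $f\ne0$, its modulus is at most
$2\sup|\ln g_c|$, which tends to zero. This completes the proof of
(I)--(III).

\textit{Application to a harmonic engine--} A solvable case shows that the
inequalities in Eq.~\eqref{eq:II} can be strict. Take the two-trap engine of
Ref.~\cite{RP}, with $V(x,c)=\kappa(x-cL)^2/2$, $f=0$,
$c_n=\operatorname{sgn}x_n$, and complete relaxation between measurements.
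The energy that a switch would release,
$u=\beta[V(x_1,c_0)-V(x_1,-c_0)]$, is Gaussian with mean $-2\beta\kappa L^2$
and variance $4\beta\kappa L^2$, independently of the past. The controller
switches when $u>0$, which happens with some probability $\epsilon$. The two
traps are equally likely, so Bayes' rule gives $P(c_0|x_1)=1/(1+e^u)$. Hence
\begin{gather*}
 -\beta\av{W}=\av{\max(u,0)},\qquad \dI=\av{\ln(1+e^u)},\\
 \overline{\calI_{\vec c}}=-\epsilon\ln\epsilon-(1-\epsilon)\ln(1-\epsilon).
\end{gather*}
For $\beta\kappa L^2=1$, these are approximately $0.17$, $0.36$, and $0.44$.

\textit{Discussion--} The main saving is Eq.~\eqref{eq:back}. Unlike the
argument of Ref.~\cite{Hartich14}, it needs no history-resolved entropy
production, no reversed transition probabilities, and no infinite history. It
uses only the stationary chain~\eqref{eq:chain}, so
$\calI_{\vec c}^{(n)}\ge\dI$ holds equally for underdamped or jump dynamics,
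with $x$ the full state. With respect to Ref.~\cite{RP}, the separate
derivation of the chain bound disappears, and the two cases of (III) become
one identity, Eq.~\eqref{eq:rem}, which reuses the calculation made for (I).
(We have not seen the supplements of Refs.~\cite{RP,RBP}, and rely on the
main texts for their contents.)

The ingredients are classical. The equality in Eq.~\eqref{eq:back} is the
``time's arrow'' exercise in Chap.~4 of Ref.~\cite{Cover}. The inequality
corresponds to the first of Birch's lower bounds on the entropy rate of a
function of a Markov chain~\cite{Birch62}, applied in reversed time. The two
halves of Eq.~\eqref{eq:work} are the usual entropy balance~\cite{Seifert05}
and the Hatano-Sasa splitting of the heat~\cite{Hatano01}, and the use of
detailed balance for Eq.~\eqref{eq:IIIa} is that of Ref.~\cite{RP}. Our
contribution is the short route through them.

The proof also shows what the chain bound loses. By
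Eqs.~\eqref{eq:dI}, \eqref{eq:TE}, and~\eqref{eq:back},
\[
 \calI_{\vec c}^{(n)}-\dI=I(c_0;x_1|c_1,\ldots,c_n).
\]
This is the information about a control action that the particle still
carries at the next measurement, but that the next $n$ actions fail to
reveal. It is a backward transfer entropy of the kind introduced in
Refs.~\cite{Ito15,Ito16}.

\begin{thebibliography}{99}

\bibitem{Cao09} F.~J. Cao and M.~Feito, Thermodynamics of feedback controlled
systems, Phys. Rev. E \textbf{79}, 041118 (2009).

\bibitem{Horowitz10} J.~M. Horowitz and S.~Vaikuntanathan, Nonequilibrium
detailed fluctuation theorem for repeated discrete feedback, Phys. Rev. E
\textbf{82}, 061120 (2010).

\bibitem{Sagawa12} T.~Sagawa and M.~Ueda, Nonequilibrium thermodynamics of
feedback control, Phys. Rev. E \textbf{85}, 021104 (2012).

\bibitem{Abreu12} D.~Abreu and U.~Seifert, Thermodynamics of genuine
nonequilibrium states under feedback control, Phys. Rev. Lett. \textbf{108},
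030601 (2012).

\bibitem{Sagawa13} T.~Sagawa and M.~Ueda, Role of mutual information in
entropy production under information exchanges, New J. Phys. \textbf{15},
125012 (2013).

\bibitem{Ashida14} Y.~Ashida, K.~Funo, Y.~Murashita, and M.~Ueda, General
achievable bound of extractable work under feedback control, Phys. Rev. E
\textbf{90}, 052125 (2014).

\bibitem{RP} N.~Ruiz-Pino and A.~Prados, Entropic balance with feedback
control: information equalities and tight inequalities, arXiv:2509.15322.

\bibitem{RBP} N.~Ruiz-Pino, L.~Bellon, and A.~Prados, When trajectory-based
bounds fail: information thermodynamics under noisy feedback,
arXiv:2607.27299.

\bibitem{Hartich14} D.~Hartich, A.~C. Barato, and U.~Seifert, Stochastic
thermodynamics of bipartite systems: transfer entropy inequalities and a
Maxwell's demon interpretation, J. Stat. Mech. (2014) P02016, Sec.~4 and
Appendix~C.

\bibitem{Horowitz14} J.~M. Horowitz and H.~Sandberg, Second-law-like
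inequalities with information and their interpretations, New J. Phys.
\textbf{16}, 125007 (2014).

\bibitem{Ito15} S.~Ito and T.~Sagawa, Maxwell's demon in biochemical signal
transduction with feedback loop, Nat. Commun. \textbf{6}, 7498 (2015).

\bibitem{Ito16} S.~Ito, Backward transfer entropy: Informational measure for
detecting hidden Markov models and its interpretations in thermodynamics,
gambling and causality, Sci. Rep. \textbf{6}, 36831 (2016).

\bibitem{Chetrite19} R.~Ch\'etrite, M.~L. Rosinberg, T.~Sagawa, and
G.~Tarjus, Information thermodynamics for interacting stochastic systems
without bipartite structure, J. Stat. Mech. (2019) 114002.

\bibitem{Cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information
Theory}, 2nd ed. (Wiley, Hoboken, 2006).

\bibitem{VdB10} C.~Van den Broeck and M.~Esposito, Three faces of the second
law. II. Fokker-Planck formulation, Phys. Rev. E \textbf{82}, 011144 (2010).

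\bibitem{Dechant22} A.~Dechant, S.-i. Sasa, and S.~Ito, Geometric
decomposition of entropy production in out-of-equilibrium systems, Phys. Rev.
Research \textbf{4}, L012034 (2022).

\bibitem{Birch62} J.~J. Birch, Approximations for the entropy for functions
of Markov chains, Ann. Math. Statist. \textbf{33}, 930 (1962).

\bibitem{Seifert05} U.~Seifert, Entropy production along a stochastic
trajectory and an integral fluctuation theorem, Phys. Rev. Lett. \textbf{95},
040602 (2005).

\bibitem{Hatano01} T.~Hatano and S.-i. Sasa, Steady-state thermodynamics of
Langevin systems, Phys. Rev. Lett. \textbf{86}, 3463 (2001).

\bibitem{Aronson68} D.~G. Aronson, Non-negative solutions of linear parabolic
equations, Ann. Scuola Norm. Sup. Pisa \textbf{22}, 607 (1968).

\end{thebibliography}

\begin{center}
{\bf End Matter}
\end{center}

Detailed balance and relaxation are standard properties of the FP propagator,
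and both are used in Ref.~\cite{RP}. We recall their proofs for completeness.
The control is fixed and omitted, and $K_t$ is the propagator over a time
$t$.

\textit{Detailed balance--} If $\Js=0$, the function
$h_x(z,t)=K_t(z|x)/\Ps(z)$ obeys
$\gamma\beta\Ps\,\partial_th_x=\partial_z\cdot(\Ps\,\partial_zh_x)$.
Integration by parts then shows that
$\int dz\,\Ps(z)\,h_x(z,t)\,h_y(z,\dtm-t)$ does not depend on $t$. Its limits
at $t=0$ and $t=\dtm$ are $g(x,y)$ and $g(y,x)$, so $g$ is symmetric.

\textit{Relaxation on the cube--} Suppose that $|F(x,c)|\le M$ for all $x$
and $c$, and fix a time $t_*>0$. By Aronson's theorem~\cite{Aronson68}, the
propagator on $\mathbb{R}^d$ at time $t_*$ lies between two positive
multiples of Gaussians in $y-x$, with constants that depend only on $M$,
$\gamma$, $\beta$, $d$, and $t_*$. Summing over periodic images gives
$0<a\le K_{t_*}\le b$ on the cube, with $a$ and $b$ independent of $c$. In
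particular, $\Ps\ge a$.

The rest is Doeblin's argument. In a time $t_*$, a function $w$ with zero
integral evolves into $\int dx\,[K_{t_*}(y|x)-a]\,w(x)$. The latter has zero
integral, modulus at most $b\|w\|_1$, and $L^1$ norm at most $\rho\|w\|_1$,
where $\rho=1-a|\calD|<1$. Start from $w=K_t(\cdot|x)-\Ps$, for which
$\|w\|_1\le2$ at any $t>0$. Using the $L^1$ bound $m$ times and then the
bound on the modulus, we get
\[
 |g_c(y,x)-1|\le\frac{2b}{a}\,\rho^{\,m}
 \qquad\text{for }\dtm>(m+1)\,t_* .
\]
Thus $g_c\to1$ uniformly, and the limit in Eq.~\eqref{eq:IIIb} is reached
exponentially fast.

\end{document}
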